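# The price of linearity in density estimation for growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every fixed dimension, kernel estimators attain the minimax $L^p$ rate over the Nikol'skii class of densities with $\beta$ derivatives in $L^p$. We show that when the dimension $d$ grows, this remains true only for $p=2$. Until its risk reaches the trivial level, the best linear estimator loses exactly the factor $d^{(\beta/\pi)\arcsin|1-2/p|}$, up to constants free of $d$ and the sample size. The upper bound is attained by a kernel built from Gaussians of complex variance. Choosing the kernel and bandwidth from the data does not remove the loss. We also find the exact rate at which $d$ may grow before all linear estimators become inconsistent.

## 1 Introduction

Nonparametric density estimation is expensive in high dimensions, and the expense is usually blamed on the problem rather than the method. Classical theory supports this view. When smoothness and error are measured in the same $L^p$ norm, a kernel estimator with a suitable bandwidth is minimax up to a constant. That constant depends on $d$, however, so the theory says little when $d$ is large.

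McDonald (2017) proposed letting $d$ grow with the sample size $n$. He concluded that kernel estimators remain optimal, and asked whether projection and wavelet estimators do as well. We determine the exact order of the best risk attainable by any linear method, and find that for $p\ne2$ none of them is optimal. Under $L^4$ loss, for example, a fixed small error can be reached with $e^{O(d)}$ observations, while the best linear estimator needs $d^{d/6}e^{O(d)}$. The number $1/6$ is $\arcsin(1/2)/\pi$.

The rest of this section sets up the problem and reviews earlier work. Section 2 states the results. Section 3 proves the lower bounds, and Section 4 constructs the optimal kernel. Section 5 supplies the comparison with unrestricted estimators, and Section 6 discusses what remains open.

### 1.1 The Minimax Framework

We observe independent $X_1,\dots,X_n\in\mathbb R^d$ with common density $f$ in a class $\mathcal N$. An estimator is judged by
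$$R(\hat f)=\sup_{f\in\mathcal N}\mathbb E_f\|\hat f-f\|_p .$$
We compare the infimum of $R$ over linear estimators with its infimum over all estimators. The bounds are non-asymptotic, so they apply along any sequence $d=d(n)$.

### 1.2 Model and Notation

Let $1<p<\infty$ and $q=p/(p-1)$. Let $\ell$ be the largest integer strictly below $\beta$, and put $\alpha=\beta-\ell$.

**Definition 1 (Nikol'skii class).** For $u$ in the Sobolev space $W^{\ell,p}(\mathbb R^d)$, set
$$[u]=\max_{|s|=\ell}\ \sup_{y\ne0}\frac{\|D^su(\cdot+y)-D^su\|_p}{\|y\|_1^{\alpha}} .$$
The class $\mathcal N=\mathcal N_p(\beta,C)$ consists of the probability densities $f\in W^{\ell,p}$ with $[f]\le C$.

We assume throughout that
$$\beta\ge\nu,\qquad\text{where }\nu=1\text{ if }p\ge2\text{ and }\nu=2\text{ if }p<2 .$$
This contains the range $p\ge 2$, $\beta>1$ of McDonald (2017). The letters $a,A,B$, with or without subscripts, denote positive constants depending **only on $p,\beta,C$**. The values of $a$ and $A$ may change from line to line. Put
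$$\phi=\arcsin|1-2/p|,\qquad \gamma=\phi/\pi\in[0,\tfrac12),\qquad \kappa=\max(2,q),$$
$$h_n=n^{-1/(\kappa\beta+d)},\qquad \rho=\min\{1,\ d^{\beta\gamma}h_n^\beta\}.$$
Note that $(nh_n^d)^{-1/\kappa}=h_n^\beta$.

To check smoothness, write $M_j=\max_{|s|=j}\|D^su\|_p$. The numerator in Definition 1 is at most $\min(2M_\ell,\|y\|_1M_{\ell+1})$, so $[u]\le2M_\ell^{1-\alpha}M_{\ell+1}^\alpha$. If $u(x)=\prod_iv(x_i/\sigma)$, these derivatives affect at most $\ell+1$ factors. Hence
$$[u]\le A_v\,\sigma^{-\beta}\|u\|_p, \tag{1}$$
where $A_v$ depends only on $\beta$ and a bound for the ratios $\|v^{(j)}\|_p/\|v\|_p$, $j\le\ell+1$. The same inequality holds for a sum of translates of $u$ with disjoint supports.

For $\operatorname{Re}z>0$ and $|x|$ the Euclidean norm, let
$$g_z(x)=e^{-z|x|^2},\qquad \Gamma_z=(4\pi z)^{-d/2}g_{1/(4z)},\qquad P_zu=\Gamma_z*u .$$
Then $\|g_z\|_s=(\pi/(s\operatorname{Re}z))^{d/(2s)}$. For $t\ge1$, every $L^s$ norm of the Gaussian density $\Gamma_t$ is at most 1. By (1) there is a constant $t_0\ge1$ such that $[\Gamma_t]\le C/2$ for all $t\ge t_0$. We write $f_0=\Gamma_{t_0}$.

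### 1.3 Linear and Kernel Estimators

**Definition 2.** An estimator is *linear* if $\hat f(x)=n^{-1}\sum_iT(x,X_i)$ for a measurable real function $T$. It is *nonnegative* if $T\ge0$. The *kernel estimator* $\hat f_K$ has $T(x,y)=K(x-y)$ with $K\in L^p$.

The function $T$ may depend on $n,d,p,\beta,C$, and the bandwidth is absorbed into $K$. Linear estimators include kernels of any shape and order, histograms, projection estimators and linear wavelet estimators.

### 1.4 Related Work

For fixed $d$, the minimax rate over $\mathcal N$ is $h_n^\beta$ and kernels attain it (see Hasminskii and Ibragimov, 1990). Goldenshluger and Lepski (2011) obtain adaptive versions by selecting a kernel estimator from a family. Linear estimators are known to be suboptimal when the loss index exceeds the smoothness index (Donoho et al., 1996). Here the two indices are equal, so that mechanism is absent.

The closest work is McDonald (2017). For $p\ge2$ it states that the minimax risk and the kernel risk both have order $(d^d/n^\beta)^{1/(2\beta+d)}\asymp d\,h_n^\beta$. These statements need correction if the constants are to be free of $d$. The lower bound is contradicted by Proposition 6 below. In its proof, the Kullback–Leibler condition bounds the number of grid points from below but is used as an upper bound. The upper bound is contradicted by Theorem 3 when $\beta\gamma>1$. The stated rate is correct for the best nonnegative kernel when $\beta=2$.

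Biroli and Mézard (2024) study the fluctuations of positive kernel estimators when $\log n$ is proportional to $d$. In approximation theory, sharp dependence on $d$ is known for $L^2$ approximation of Sobolev functions (Kühn et al., 2016). It is also known for uniform recovery of $C^\beta$ functions from point values when $\beta$ is even, where the factor is $d^{\beta/2}$ (Krieg, 2019). These results correspond to the two ends of the range of $\gamma$.

The angle $\phi$ comes from the heat semigroup at complex times, where testing on complex Gaussians is classical (Weissler, 1979; Epperson, 1989). It governs the optimal functional calculus of Carbonaro and Dragičević (2017). Closest to our method, Eskenazis and Ivanisvili (2020) combine complex-time contractivity with complex analysis to prove polynomial inequalities on the Hamming cube whose exponents involve this angle.

## 2 Main results

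The first two theorems identify the linear minimax risk for every $n$ and $d$.

**Theorem 3 (Lower bound for linear estimators).** *For all $n,d\ge1$, every linear estimator satisfies*
$$R(\hat f)\ \ge\ a\rho\ =\ a\min\Big\{1,\ d^{\frac\beta\pi\arcsin|1-\frac2p|}\ n^{-\frac{\beta}{\kappa\beta+d}}\Big\}.$$
*Every nonnegative linear estimator satisfies $R(\hat f)\ge a\min\{1,d^{\beta/2}h_n^\beta\}$.*

**Theorem 4 (Upper bound for kernels).** *For all $n,d\ge1$ there is a real radial Schwartz function $K$ with $\int K=1$ and $R(\hat f_K)\le A\rho$.*

In practice the bandwidth is chosen from the data, which makes the estimator nonlinear. This does not help.

**Theorem 5 (Lower bound for selection rules).** *Suppose $n\le e^{d^2}$. Let $\mathcal K\subset L^p$ contain at most $\exp(2^d)$ kernels, and let $\hat K\in\mathcal K$ be any measurable function of the data. Then $R(\hat f_{\hat K})\ge a\rho$.*

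The condition on $n$ says that $d\ge\sqrt{\log n}$. For $d\ge16$, the family may contain a given kernel rescaled by every $d\times d$ bandwidth matrix with entries from a list of $n$ values. The theorem applies to cross-validation and to the Goldenshluger–Lepski rule on such families.

To show that the factor $d^{\beta\gamma}$ is due to the method, we need a benchmark.

**Proposition 6 (Unrestricted estimators).** *For all $n,d\ge1$, we have $\sup_{f\in\mathcal N}\|f\|_p\le A$ and*
$$a\,h_n^\beta\le\inf_{\hat f}R(\hat f)\le A\,h_n^\beta ,$$
*where the infimum is over all estimators.*

In particular, a risk of order 1 is no better than that of the estimator $\hat f=0$.

**Corollary 7.** *Let $d=d(n)$ and $n\to\infty$. Uniformly consistent estimators exist if and only if $d=o(\log n)$. Uniformly consistent linear estimators exist if and only if $d^\gamma h_n\to0$. For $p\ne2$ and $d=\lfloor c\log n/\log\log n\rfloor$ with $c>0$, the latter holds if and only if*
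$$c\le\frac{\pi}{\arcsin|1-2/p|}.$$

*Proof.* The first two claims follow from the bounds above. For the third,
$$\log(d^\gamma h_n)=(\gamma-1/c)\log\log n-\gamma\log\log\log n+O(1).\qquad\square$$

## 3 Lower bound for linear estimators

We first reduce to kernels. We then study the Gaussian transform
$$\Phi_K(\zeta)=\int K(x)e^{-\zeta|x|^2}dx,$$
which is analytic for $\operatorname{Re}\zeta>0$. Small bias forces $\Phi_K$ to be near 1 for moderate $|\zeta|$. Small variance forces it to be exponentially small in $d$ for large $|\zeta|$. The key point is that the bias controls $\Phi_K$ on the whole sector
$$\Sigma=\{\zeta\ne0:|\arg\zeta|\le\phi\}.$$
An analytic function controlled on $\Sigma$ can fall from 1 to $e^{-d}$ only over a range of $|\zeta|$ whose endpoints differ by a factor of order at least $d^{2\gamma}$.

**Reduction to kernels.** We use an averaging argument of Hunt–Stein type.

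**Lemma 8.** *If a linear estimator has risk $R<\infty$, there is $K\in L^p$ with $R(\hat f_K)\le R$. If the estimator is nonnegative, so is $K$.*

*Proof.* Draw $n+1$ observations, and let $\hat f^{(j)}$ be the estimator computed without $X_j$. Then $T(\cdot,X_1)=\sum_j\hat f^{(j)}-n\hat f^{(1)}$, so
$$\mathbb E_f\|T(\cdot,X_1)\|_p\le(2n+1)(R+\|f\|_p).$$
Applying this to translates of $f_0$ shows that the integrals of $y\mapsto\|T(\cdot,y)\|_p$ over unit cubes are uniformly bounded. Define
$$K_{L,y}=(2L)^{-d}\int_{y+[-L,L]^d}T(\cdot+z,z)\,dz .$$
The functions $K_{L,0}$, $L\ge1$, are bounded in $L^p$. They therefore converge weakly to some $K$ along a sequence $L\to\infty$, and $K\ge0$ if $T\geq 0$. For each fixed $y$ we have $\|K_{L,y}-K_{L,0}\|_p=O(1/L)$.

The estimator $n^{-1}\sum_iK_{L,X_i}(\cdot-X_i)$ is the average over $z\in[-L,L]^d$ of the linear estimators given by $T(x+z,y+z)$. Its risk is at most $R$, since $\mathcal N$ is translation invariant. For every sample it converges weakly to $\hat f_K$. Weak lower semicontinuity of the norm and Fatou's lemma finish the proof. $\square$

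**The densities.** Our perturbations are Gaussian bumps with a quadratic phase.

**Lemma 9.** *For each $\zeta\in\Sigma$ with $|\zeta|\ge1$ there are nonnegative Schwartz functions $u_{\zeta,1},u_{\zeta,2},u_{\zeta,3}$ and a complex function $\psi_\zeta$ with*
$$[u_{\zeta,k}]\le C/4,\qquad\|u_{\zeta,k}\|_1\le(A/|\zeta|)^{d/(2q)},\qquad\|\psi_\zeta\|_q=1,$$
*such that every $K\in L^p$ satisfies*
$$\max_k\Big|\int(u_{\zeta,k}-K*u_{\zeta,k})\,\psi_\zeta\Big|\ \ge\ a_1|\zeta|^{-\beta/2}\,|1-\Phi_K(\zeta)| .$$

*Proof.* For $\lambda>0$ and $|\tau|\le\sqrt{p-1}$, put $z=\lambda(1+i\tau)$ and $w=\lambda(p-1-i\tau)$. Then
$$\frac{zw}{z+w}=\frac\lambda p\big(p-1+\tau^2+i\tau(p-2)\big).$$
Since $\tan\phi=|p-2|/(2\sqrt{p-1})$, the argument of this number covers $[-\phi,\phi]$ as $\tau$ varies. We may therefore choose $(\lambda,\tau)$, continuously in $\zeta$, so that $zw/(z+w)=\zeta$. Then $a|\zeta|\le\lambda\le A|\zeta|$.

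We have $|g_z|^p=|g_w|^q=g_zg_w=g_{p\lambda}$. With $J=(\pi/(p\lambda))^{d/2}$, it follows that
$$\|g_z\|_p\|g_w\|_q=\int g_zg_w=J .$$
Completing the square gives $g_z*g_w=Jg_\zeta$. Thus $G=g_z/\|g_z\|_p$ and $\psi_\zeta=g_w/\|g_w\|_q$ satisfy the exact identity
$$\int(G-K*G)\,\psi_\zeta=1-\Phi_K(\zeta). \tag{2}$$

By (1), the seminorms of $G$ and $|G|$ are at most $A|\zeta|^{\beta/2}$. Also $\|G\|_1=p^{d/(2p)}(\pi/\lambda)^{d/(2q)}$. Take $\varepsilon=a|\zeta|^{-\beta/2}$ with $a$ small, and set
$$u_{\zeta,1}=\varepsilon|G|,\qquad u_{\zeta,2}=\varepsilon(|G|+\operatorname{Re}G),\qquad u_{\zeta,3}=\varepsilon(|G|+\operatorname{Im}G).$$
The size bounds follow. The last claim follows from (2), because $\varepsilon G=u_{\zeta,2}+iu_{\zeta,3}-(1+i)u_{\zeta,1}$. $\square$

**The constraint from the variance.** Hölder's inequality gives
$$|\Phi_K(\zeta)|\le\|K\|_p\,(A/|\zeta|)^{d/(2q)},\qquad\zeta\in\Sigma. \tag{3}$$
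We also use a fact that follows by approximation with compactly supported functions. For $F_1,\dots,F_N\in L^p$,
$$\Big\|\sum_jF_j(\cdot-x_j)\Big\|_p^p\to\sum_j\|F_j\|_p^p\qquad\text{as }\min_{j\ne k}|x_j-x_k|\to\infty. \tag{4}$$

**Lemma 10.** *If $R=R(\hat f_K)\le d^{\beta/2}h_n^\beta$, then for all $\zeta\in\Sigma$ with $\operatorname{Re}\zeta\ge1$,*
$$|\Phi_K(\zeta)|\le A^d\,(h_n^2|\zeta|)^{-d/(2\kappa)} .$$

*Proof.* A sample from $\Gamma_{L^2}$ is $L$ times a sample from $\Gamma_1$. As $L\to\infty$ we have $\|\Gamma_{L^2}\|_p\to0$, so by (4) the loss tends almost surely to $n^{-1/q}\|K\|_p$. Fatou's lemma gives $\|K\|_p\le n^{1/q}R$. For $p\le2$ the claim now follows from (3).

Let $p>2$ and sample from $f_0$. Then $S=\hat f_K-K*f_0$ is a sum of independent centered $L^p$-valued variables, each of norm at most $2\|K\|_p/n\le2R$. By Jensen's inequality $\|K*f_0-f_0\|_p\le R$, so $\mathbb E\|S\|_p\le2R$.

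The Hoffmann-Jørgensen inequality states that a sum $S$ of independent centered Banach-valued variables of norm at most $b$ satisfies $(\mathbb E\|S\|^p)^{1/p}\le A(\mathbb E\|S\|+b)$, with $A$ depending only on $p$ (Ledoux and Talagrand, 1991, Theorem 6.20). Therefore
$$\int(\mathbb ES(x)^2)^{p/2}dx\le\mathbb E\|S\|_p^p\le(AR)^p .$$
Since $K^2*f_0=n\,\mathbb ES^2+(K*f_0)^2$, we obtain
$$\int K^2\,\Gamma_{2t_0}=\int(K^2*f_0)f_0\le\|K^2*f_0\|_{p/2}\le AnR^2+(1+R)^2\le A^dh_n^{-d}.$$
As $\Gamma_{2t_0}\ge A^{-d}g_1$, a bound of the same form holds for $\int K^2g_1$. By Cauchy–Schwarz,
$$|\Phi_K(\zeta)|^2\le\int K^2g_1\cdot\int g_{2\operatorname{Re}\zeta-1}\le A^dh_n^{-d}|\zeta|^{-d/2}.\qquad\square$$

**Slow decay in a sector.** For $r>0$, let
$$\Omega=\{\zeta\in\Sigma:r\le|\zeta|\le4d^{2\gamma}r\},\qquad Y_K(\zeta)=(r/|\zeta|)^{\beta/2}|1-\Phi_K(\zeta)| .$$
The *outer arc* is the part of $\Omega$ where $|\zeta|=4d^{2\gamma}r$. The next lemma is a form of the two-constants theorem.

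**Lemma 11.** *There are constants $A_1,a_2$ and a probability measure $\omega$ on $\Omega$, independent of $K$, with the following property. If $|\Phi_K|\le e^{-A_1d}$ on the outer arc, then $\int\log(1+Y_K)\,d\omega\ge a_2$.*

*Proof.* If $p=2$, take $A_1=1$ and let $\omega$ be the point mass at $4r$.

Otherwise put $k=1/(2\gamma)>1$. Let $\omega_0$ be harmonic measure on $\partial\Omega$ seen from $2r$, and let $\omega=(\omega_0+\delta_{2r})/2$. The harmonic function
$$\operatorname{Re}\{(\zeta/r)^k-(\zeta/r)^{-k}\}$$
vanishes on the inner arc and on both straight sides. It is at most $4^kd$ on the outer arc and at least 1 at $2r$. Hence the outer arc has $\omega_0$-measure at least $4^{-k}/d$.

If $|\Phi_K(2r)|\le1/2$, then $Y_K(2r)\ge2^{-\beta/2-1}$ and we are done. If not, consider the subharmonic function $\log\{(r/|\zeta|)^{\beta/2}|\Phi_K(\zeta)|\}$. It is at least $-\beta-1$ at $2r$. It is at most $\log(1+Y_K)$ on $\Omega$, and at most $-A_1d$ on the outer arc. Thus
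$$-\beta-1\le\int\log(1+Y_K)\,d\omega_0-4^{-k}A_1 .$$
Take $A_1=4^k(\beta+2)$. $\square$

**Combining the constraints.**

*Proof of Theorem 3.* By Lemma 8 it suffices to consider a kernel estimator, and we may assume that its risk $R$ is at most $\rho$. Set $r=B\rho^{-2/\beta}$. Then $r\ge B$, and the outer arc has radius at least $Bh_n^{-2}$. For $B$ large, Lemma 10 gives the hypothesis of Lemma 11. Hence $Y_K(\zeta)\ge a_2$ for some $\zeta\in\Omega$.

For $B$ large, each $u=u_{\zeta,k}$ also has $\|u\|_1\le1$. Both $f_0$ and $u+(1-\|u\|_1)f_0$ then lie in $\mathcal N$. The bias at each has norm at most $R$, so $\|u-K*u\|_p\le2R$. By Lemma 9,
$$2R\ge a_1|\zeta|^{-\beta/2}|1-\Phi_K(\zeta)|. \tag{5}$$
The right side equals $a_1r^{-\beta/2}Y_K(\zeta)\ge a_1a_2B^{-\beta/2}\rho$. This proves the first claim.

Now let $K\ge0$ and $\rho_+=\min\{1,d^{\beta/2}h_n^\beta\}$. Assume $R\le\rho_+$, and set $r=B\rho_+^{-2/\beta}$. For $B$ large, Lemma 10 gives $\Phi_K((d+1)r)\le7^{-d}$. On the other hand, $\Phi_K$ is log-convex on $(0,\infty)$. If $|1-\Phi_K|\le1/2$ at both $r$ and $2r$, we would get the contradiction
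$$\Phi_K((d+1)r)\ge\Phi_K(r)\Big(\frac{\Phi_K(2r)}{\Phi_K(r)}\Big)^d\ge6^{-d}.$$
Inequality (5) holds for every $\zeta\in\Sigma$ with $|\zeta|\ge B$. Applying it at $r$ or $2r$ gives $R\ge a\rho_+$. $\square$

**Data-driven kernels.** For Theorem 5 we need one density that defeats all kernels in $\mathcal K$ at once. We build it from many distant bumps whose parameters are drawn from $\omega$.

*Proof of Theorem 5.* We choose large constants $B_0\in\mathbb N$, $B$ and $B_1$, in that order. Put $N=B_0^d$ and $r=B\rho^{-2/\beta}$. If $n\le B_1^d$, then $h_n\ge1/B_1$ and Proposition 6 gives the result. So assume $n>B_1^d$.

Call $K$ *tame* if $\|K\|_p\le\rho n^{1/q}$. Since $n\le e^{d^2}$, we have $n\le e^{\kappa\beta d}h_n^{-d}$. By (3), tame kernels satisfy
$$|\Phi_K(\zeta)|\le\big(A/(h_n^2|\zeta|)\big)^{d/(2q)},\qquad \zeta\in\Sigma .$$
On $\Omega$ we have $h_n^2|\zeta|\ge1/d$. Hence $\log(1+Y_K)\le D:=Ad^2$ there, with $A$ independent of $B_0,B,B_1$. For $B$ large, Lemma 11 applies to every tame kernel, and $N\|u_{\zeta,k}\|_1\le1/8$ for all $\zeta\in\Omega$.

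*Step 1: the density.* Draw $(\zeta_j,k_j)$, $j\le N$, independently from $\omega\otimes\mathrm{Unif}\{1,2,3\}$. Put $v_j=N^{-1/p}u_{\zeta_j,k_j}$ and $\varepsilon=\sum_j\|v_j\|_1\le1/8$. With $e_1$ the first coordinate vector, define
$$f_L=\sum_{j=1}^Nv_j(\cdot-jLe_1)+(1-\varepsilon)\Gamma_{L^2}.$$

For each fixed draw, $f_L\in\mathcal N$ when $L$ is large. To see this, consider the quotient in Definition 1 for the sum of bumps. It is at most $C/4$ once $\|y\|_1$ exceeds a bound independent of $L$. For smaller $y$, the difference quotients of the $D^sv_j$ are dominated by one $L^p$ function, so (4) holds uniformly in $y$. The limit is at most $(\sum_j[v_j]^p)^{1/p}\le C/4$. The Gaussian term adds at most $C/2$.

We couple the samples for all $L$ by giving each observation a label and a mark $y$.

- With probability $\|v_j\|_1$, the label is $j$, the mark has density $v_j/\|v_j\|_1$, and $X=y+jLe_1$.
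- With probability $1-\varepsilon$, the label is 0, the mark has density $\Gamma_1$, and $X=Ly$.

Let $n_0$ be the number of labels equal to 0. By (4), $\|\hat f_K-f_L\|_p\to\Lambda_K$ almost surely, where
$$\Lambda_K^p=\frac{n_0\|K\|_p^p}{n^p}+\sum_{j=1}^N\|F_j\|_p^p,\qquad F_j=\frac1n\sum_{y\text{ with label }j}K(\cdot-y)-v_j .$$
It suffices to show that $\min_{K\in\mathcal K}\Lambda_K\ge a\rho$ with probability at least $1/2$. The same then holds conditionally on some draw, and Fatou's lemma gives the theorem.

By Markov's inequality, $n_0\ge n/2$ with probability at least $3/4$. On this event $\Lambda_K\ge\rho/2$ for every $K$ that is not tame.

*Step 2: one tame kernel.* Fix a tame $K$ and put $W_j=\int F_j\psi_{\zeta_j}$, so that $|W_j|\le\|F_j\|_p$. For the moment let the number of observations be Poisson with mean $n$, keeping the factor $1/n$ in $F_j$. The triples $(\zeta_j,k_j,W_j)$ are then independent. Given $(\zeta_j,k_j)$, the variable $W_j$ is a constant plus a compound Poisson variable. Its jumps have modulus at most $\delta=\rho n^{-1/p}$, and its mean is $b_j=\int(K*v_j-v_j)\psi_{\zeta_j}$.

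We claim that $|W_j|\ge|b_j|-2\delta$ with conditional probability at least $1/16$. Let $Z$ be the component of $W_j-b_j$ in the direction of $b_j$, so that $|W_j|\ge|b_j|+Z$. Let $\sigma^2$ be its variance. If $\sigma\le\delta$, the claim follows from Chebyshev's inequality. Otherwise $\mathbb EZ^4\le\delta^2\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality then gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge\sigma/4$, and so $\mathbb P(Z>0)\ge1/16$.

Set
$$V_j=\min\{D,\ a_1^{-1}N^{1/p}r^{\beta/2}(|W_j|+2\delta)\}.$$
Given $\zeta_j$, the claim and Lemma 9 show that with probability at least $1/48$,
$$V_j\ge\min\{D,Y_K(\zeta_j)\}\ge\log(1+Y_K(\zeta_j)).$$
Lemma 11 gives $\mathbb EV_j\ge2a_3$, where $a_3=a_2/96$. By Hoeffding's inequality,
$$\mathbb P\Big(N^{-1}\sum_jV_j<a_3\Big)\le\exp(-2a_3^2N/D^2).$$

*Step 3: all tame kernels.* The Poisson count equals $n$ with probability at least $1/(e\sqrt n)$. In the original model, the probability that $N^{-1}\sum_jV_j<a_3$ for some tame $K\in\mathcal K$ is therefore at most
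$$\exp\big(1+d^2/2+2^d-2a_3^2B_0^d/D^2\big).$$
This is at most $1/4$ for all $d$ if $B_0$ is large. Outside this event, every tame $K\in\mathcal K$ satisfies
$$\Lambda_K\ge N^{1/p-1}\sum_j|W_j|\ge a_1a_3r^{-\beta/2}-2N^{1/p}\delta\ge\rho\,\big\{a_1a_3B^{-\beta/2}-2(B_0/B_1)^{1/p}\big\}.$$
Taking $B_1$ large completes the proof. $\square$

## 4 Upper bound for kernels

We split the risk into bias and stochastic error. For the latter, apply Rosenthal's inequality ($p>2$) or the von Bahr–Esseen inequality ($p\le2$) at each point, integrate, and use Young's inequality. This gives
$$\mathbb E\|\hat f_K-f\|_p\le\|f-K*f\|_p+An^{-1/q}\|K\|_p+A\,\mathbf 1_{p>2}\,n^{-1/2}\|K\|_2\|f\|_{p/2}^{1/2}. \tag{6}$$
We will build a kernel whose bias is that of a narrow Gaussian and whose norms are within $A^d$ of those of a much wider one. The construction rests on the following known result. Put $\vartheta=\pi/2-\phi$.

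**Lemma 12** (Bakry, 1989; Liskevich and Perelmuter, 1995; see Carbonaro and Dragičević, 2017, Proposition 3). *In every dimension, $P_z$ is a contraction on complex $L^p(\mathbb R^d)$ whenever $\operatorname{Re}z>0$ and $|\arg z|\le\vartheta$.*

By Cauchy's estimate, $\|\Delta^jP_t\|_{p\to p}\le At^{-j}$ for each fixed $j$. Let $m=\ell+1$. We first bound the bias of repeated Gaussian smoothing.

**Lemma 13.** *For real $u\in W^{\ell,p}$ and $t>0$, we have $\|(I-P_t)^mu\|_p\le A(td)^{\beta/2}[u]$.*

*Proof.* Let $v$ be real, with derivatives of all orders in $L^p$. We claim that
$$t\|\Delta P_tv\|_p\le A(td)^{\nu/2}\max_i\|\partial_i^\nu v\|_p\le A(td)^{\nu/2}\|v\|_p^{1-\nu/\beta}[v]^{\nu/\beta}. \tag{7}$$

The first inequality is immediate for $\nu=2$. For $\nu=1$, integration by parts against a standard Gaussian vector $Z$ gives
$$\Delta P_tv(x)=(2t)^{-1/2}\,\mathbb E\big[Z\cdot\nabla v(x+\sqrt{2t}Z)\big].$$
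By Jensen's inequality and Fubini's theorem, the $L^p$ norm is at most $At^{-1/2}\||\nabla v|\|_p$. Since $p\ge2$, we have $\||\nabla v|\|_p\le\sqrt d\max_i\|\partial_iv\|_p$.

When $\beta=\nu$, the second inequality follows from Definition 1 by taking difference quotients. When $\beta>\nu$, we have $\ell\ge\nu$, and Taylor's formula gives, for $s\ge0$,
$$\Big\|v(\cdot+se_i)-\sum_{j\le\ell}s^j\partial_i^jv/j!\Big\|_p\le s^\beta[v].$$
Use $s=0,\sigma,\dots,\ell\sigma$ and invert the Vandermonde matrix. This yields $\sigma^\nu\|\partial_i^\nu v\|_p\le A(\|v\|_p+\sigma^\beta[v])$. Optimizing over $\sigma$ proves (7).

Now assume $[u]<\infty$, and let
$$M=\sup_{t>0}t^{m-\beta/2}\|\Delta^mP_tu\|_p .$$
This is finite by Taylor's formula, since $\Delta^m\Gamma_t$ annihilates polynomials of degree at most $\ell$. The function $v=\Delta^mP_tu$ satisfies $\|v\|_p\le Mt^{\beta/2-m}$ and $[v]\le At^{-m}[u]$. By (7),
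$$\|\Delta^{m+1}P_{2t}u\|_p\le Ad^{\nu/2}M^{1-\nu/\beta}[u]^{\nu/\beta}\,t^{\beta/2-m-1}.$$
Insert this in $\Delta^mP_tu=-\int_t^\infty\Delta^{m+1}P_su\,ds$. We get $M\le Ad^{\nu/2}M^{1-\nu/\beta}[u]^{\nu/\beta}$, that is, $M\le Ad^{\beta/2}[u]$. Finally,
$$(P_t-I)^mu=\int_{[0,t]^m}\Delta^mP_{s_1+\dots+s_m}u\,ds$$
has norm at most $M\int_{[0,t]^m}(s_1+\dots+s_m)^{\beta/2-m}ds\le AMt^{\beta/2}$. $\square$

Next we write a narrow Gaussian as a mixture of wide complex Gaussians, plus a remainder of small operator norm. The device is Carleman's formula for analytic continuation (see Aizenberg, 1993).

**Lemma 14.** *Let $h>0$ and $t=\frac12h^2d^{2\gamma-1}$. Then $\Gamma_t=U+V$ for real radial Schwartz functions $U,V$ such that, for $s\in\{2,p\}$ and all $u\in L^s$,*
$$\|V*u\|_s\le\tfrac12\|u\|_s,\qquad\|U\|_s\le A^dh^{-d(1-1/s)} .$$

*Proof.* Let $\mathcal F$ be the Fourier transform, normalized so that $\mathcal F\Gamma_z=e^{-z|\xi|^2}$.

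If $p=2$, let $\mathcal FU=e^{-t|\xi|^2}\chi(t|\xi|^2)$, where $\chi$ is smooth on $[0,\infty)$ and $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2]}$. Then $|\mathcal FV|\le1/e$. The ball of radius $\sqrt{2/t}$ has volume at most $(A/(td))^{d/2}$, which gives the bound on $\|U\|_2$.

If $p\ne2$, put $k=\pi/(2\vartheta)=1/(1-2\gamma)$ and
$$w(z)=\frac{t}{\pi i}\cdot\frac{\exp\{B((z/t)^k-1)\}}{z^2-t^2}.$$
Integrate counterclockwise around the sector $\{|\arg z|\le\vartheta,\ |z|\le h^2\}$. The only pole inside is $z=t$, so
$$e^{-t|\xi|^2}=\oint e^{-z|\xi|^2}w(z)\,dz\qquad\text{for every }\xi .$$
Define $U=\int_{\rm arc}\Gamma_z\,w(z)\,dz$, where the integral is over the circular part of the contour. This is a radial Schwartz function because $\vartheta<\pi/2$, and it is real by conjugation symmetry. Convolution with $V=\Gamma_t-U$ is the integral of $P_zw(z)\,dz$ over the two straight sides.

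On these sides $(z/t)^k$ is purely imaginary and $|z^2-t^2|\ge a(|z|^2+t^2)$. Hence $\int|w|\,|dz|\le Ae^{-B}$ there. Fix $B$ so that this is at most $1/2$. Lemma 12 then gives the bound on $V$.

On the arc, $|z/t|^k=2^kd$ and $|z^2-t^2|\ge3h^4/4$. Hence $\int_{\rm arc}|w|\,|dz|\le A^d$. Also $\|\Gamma_z\|_s\le A^dh^{-d(1-1/s)}$ there, because $\cos\vartheta>0$. This gives the bound on $U$. $\square$

*Proof of Theorem 4.* If $d^{\beta\gamma}h_n^\beta>1$, take $K=\Gamma_1$. The risk is at most $1+\sup_{\mathcal N}\|f\|_p\le A$, by Proposition 6.

Otherwise, take $t,U,V$ from Lemma 14, with $h\ge h_n$ to be chosen. Define $K_1$ and $K$ by
$$\mathcal FK_1=\frac{\mathcal FU}{1-\mathcal FV},\qquad\mathcal FK=1-(1-\mathcal FK_1)^m=1-\Big(\frac{1-e^{-t|\xi|^2}}{1-\mathcal FV}\Big)^m .$$
Since $|\mathcal FV|\le1/2$, both are real radial Schwartz functions, and $\int K=1$.

Let $H$ be the inverse of $u\mapsto u-V*u$. By the Neumann series, it has norm at most 2 on $L^2$ and on $L^p$. Lemma 13 gives
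$$\|f-K*f\|_p=\|H^m(I-P_t)^mf\|_p\le A(td)^{\beta/2}\le Ad^{\beta\gamma}h^\beta .$$
Moreover $K=\sum_{j=0}^{m-1}H^{j+1}(I-P_t)^jU$, so $\|K\|_s\le A^dh^{-d(1-1/s)}$ for $s\in\{2,p\}$. For $p>2$, Proposition 6 gives $\|f\|_{p/2}\le\max(1,\|f\|_p)\le A$. Since $nh^d\ge1$, inequality (6) yields
$$R(\hat f_K)\le Ad^{\beta\gamma}h^\beta+A^d(nh^d)^{-1/\kappa}.$$
Take $h=Bh_n$. The last term becomes $(AB^{-1/\kappa})^dh_n^\beta$, which is at most $h_n^\beta$ for $B$ large. $\square$

## 5 Bounds for unrestricted estimators

This section proves Proposition 6. From Sections 3 and 4 it uses only Lemmas 12 and 13. The estimator is of minimum distance type, in the tradition of Yatracos (1985) and Baraud (2021). Its test functions are carried from $L^2$ by the Mazur map, much as Matoušek (1997) transfers Poincaré inequalities between exponents.

**The test functions.** Write $x^{\langle s\rangle}=|x|^s\operatorname{sgn}x$. We have $|x^{\langle s\rangle}-y^{\langle s\rangle}|\le2|x-y|^s$ for $s\le1$, and $|x^{\langle s\rangle}-y^{\langle s\rangle}|\le s|x-y|(|x|+|y|)^{s-1}$ for $s\ge1$. By Hölder's inequality, there is therefore $\eta\in(0,1)$, depending only on $p$, such that all $w,w'$ in the unit ball of $L^2$ satisfy
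$$\|w-w'\|_2\le2\eta\quad\Longrightarrow\quad\|w^{\langle2/q\rangle}-(w')^{\langle2/q\rangle}\|_q\le\tfrac12 . \tag{8}$$

Let $E\subset L^2([0,1]^d)$ be spanned by the functions $\prod_i\cos(\pi k_ix_i)$ with integers $k_i\ge0$ and $\sum_ik_i\le d$. Its dimension is $\binom{2d}d\le4^d$, and functions in its unit ball are bounded by $(4^d2^d)^{1/2}\le3^d$. Every omitted frequency has $\sum_ik_i^2>d$. The cosine expansion thus gives
$$\operatorname{dist}(w,E)^2\le\frac{\|\nabla w\|_2^2}{\pi^2d},\qquad w\in W^{1,2}([0,1]^d). \tag{9}$$

Take an $\eta$-net of the unit ball of $E$ with at most $(3/\eta)^{4^d}$ elements. Let $\Psi$ be its image under $w\mapsto w^{\langle2/q\rangle}$. Each $\psi\in\Psi$ has $\|\psi\|_q\le1$ and $\|\psi\|_\infty\le9^d$.

Partition $\mathbb R^d$ into cubes $Q=x_Q+[0,h)^d$, and put $\psi_Q(x)=\psi((x-x_Q)/h)\mathbf 1_Q(x)$. For a function or signed measure $\mu$, define
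$$\|\mu\|_*=h^{-d/q}\Big(\sum_Q\max_{\psi\in\Psi}\Big|\int\psi_Q\,d\mu\Big|^p\Big)^{1/p}.$$
This is a seminorm, and $\|u\|_*\le\|u\|_p$ by Hölder's inequality.

**Lemma 15.** *For real $u\in W^{\ell,p}$ and $h>0$, we have $\|u\|_p\le A\|u\|_*+Ah^\beta[u]$.*

*Proof.* By scaling we may take $h=1$. Let $v\in W^{2,p}$ be real, and put $w=v^{\langle p/2\rangle}$. Cauchy–Schwarz gives the Stroock–Varopoulos inequality
$$(x^{\langle p/2\rangle}-y^{\langle p/2\rangle})^2\le\frac{p^2}{4(p-1)}(x-y)(x^{\langle p-1\rangle}-y^{\langle p-1\rangle}).$$
Apply it to $v(\cdot+\varepsilon e_i)$ and $v$, integrate, and sum over $i$. Then sum by parts, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This shows that $w\in W^{1,2}$ and
$$\|\nabla w\|_2^2\le A\|\Delta v\|_p\|v\|_p^{p-1}. \tag{10}$$

We claim that on each cube
$$\int_Q|v|^p\le2^p\max_{\psi\in\Psi}\Big|\int\psi_Qv\Big|^p+\frac1{\pi^2\eta^2d}\int_Q|\nabla w|^2 .$$
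By homogeneity, assume that the left side is 1, so that $\|w\|_{L^2(Q)}=1$. If the last term is below 1, then by (9) the function $w$ is within $2\eta$ of the net. By (8), some $\psi_Q$ is within $1/2$ of $w^{\langle2/q\rangle}=v^{\langle p-1\rangle}$ in $L^q(Q)$. Then $\int\psi_Qv\ge1/2$, which proves the claim.

Sum over $Q$, and use (10) and $\|v\|_*\le\|v\|_p$. We obtain
$$\|v\|_p\le2^p\|v\|_*+Ad^{-1}\|\Delta v\|_p .$$
Apply this to $v=u-(I-P_t)^mu$. This is a linear combination of $P_tu,\dots,P_{mt}u$, so $\|\Delta v\|_p\le At^{-1}\|u\|_p$. By Lemma 13,
$$\|u\|_p\le2^p\|u\|_*+A(td)^{\beta/2}[u]+A(td)^{-1}\|u\|_p .$$
Choose $td$ to be a large constant and absorb the last term. $\square$

*Proof of Proposition 6.* Every density has $\|f\|_*\le9^dh^{-d/q}$. Lemma 15 with $h=9^q$ therefore gives $\sup_{\mathcal N}\|f\|_p\le A$.

*Upper bound.* Let $h=Bh_n$. Write $\mu_n$ for the empirical measure and $n_Q$ for the number of observations in $Q$. Symmetrization and the sub-Gaussian maximal inequality for Rademacher sums give
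$$\mathbb E\max_{\psi\in\Psi}\Big|\int\psi_Q\,d(\mu_n-f)\Big|^p\le A^dn^{-p}\,\mathbb En_Q^{p/2}.$$
If $p\le2$, then $\sum_Qn_Q^{p/2}\le n$. If $p>2$, the binomial moment bound and Hölder's inequality give
$$\sum_Q\mathbb En_Q^{p/2}\le A\sum_Q\big(\mathbb En_Q+(\mathbb En_Q)^{p/2}\big)\le An+An^{p/2}h^{d(p/2-1)}\int f^{p/2},$$
and $\int f^{p/2}\le A$. In both cases, for $B$ large,
$$\mathbb E\|\mu_n-f\|_*\le A^d(nh^d)^{-1/\kappa}\le h_n^\beta .$$

Fix an $L^p$-dense sequence in $\mathcal N$. Let $\tilde f$ be its first member that minimizes $\|\cdot-\mu_n\|_*$ over the sequence to within $h_n^\beta$. Then $\|\tilde f-f\|_*\le2\|\mu_n-f\|_*+h_n^\beta$ and $[\tilde f-f]\le2C$. Lemma 15 gives $R(\tilde f)\le Ah_n^\beta$.

*Lower bound.* Fix a smooth density $b$ supported in $(0,1)$, and let $c=\|b\|_p^q\ge1$. Take $2N$ disjoint cubes of side $h$. Let $b_{j,0},b_{j,1}$, $j\le N$, be the translates of $h^{-d}\prod_ib(x_i/h)$ supported in them. For $\theta\in\{0,1\}^N$ and $0<\varepsilon\le1/2$, put
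$$f_\theta=(1-\varepsilon)f_0+\frac\varepsilon N\sum_jb_{j,\theta_j}.$$
The second term has $L^p$ norm $\delta=\varepsilon(c^d/(Nh^d))^{1/q}$. By (1), there is $a_0\le1/2$ such that $f_\theta\in\mathcal N$ whenever $\delta\le a_0h^\beta$.

If $\theta$ and $\theta'$ differ in $k$ places, then $\|f_\theta-f_{\theta'}\|_p\ge\delta k/N$. Suppose that the sample laws are within $1/2$ in total variation whenever $k=1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\theta$ then makes at least $N/4$ errors in expectation for some $\theta$. Passing to the nearest $f_\theta$ shows that every density estimator has risk at least $\delta/8$. It remains to choose the parameters.

For $p\le2$, take $N=n$ and $\varepsilon=1/2$, and define $h$ by $\delta=a_0h^\beta$. Then $h\ge h_n$. The total variation distance is at most $n\varepsilon/N=1/2$.

For $p>2$, take $h=\tau h_n$ with $\tau\le1$, $N=\lceil(c/h)^d\rceil$ and $\varepsilon=a_0h^\beta$. Then $\varepsilon/2\le\delta\le\varepsilon$. The cubes fit inside $[0,5c]^d$, where $f_0\ge A^{-d}$. The $\chi^2$ divergence between neighboring densities is thus at most
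$$A^d(\varepsilon/N)^2h^{-d}\le A^dh^{2\beta+d}\le(A\tau)^d/n .$$
For a small constant $\tau$, Pinsker's inequality gives the required bound on total variation.

In both cases $\delta\ge ah_n^\beta$. $\square$

## 6 Discussion

As long as $d^{\beta\gamma}h_n^\beta\le1$, our results say that
$$\frac{\inf_{\hat f\text{ linear}}R(\hat f)}{\inf_{\hat f}R(\hat f)}\ \asymp\ d^{\frac\beta\pi\arcsin|1-\frac2p|},$$
with constants free of $n$ and $d$. This settles McDonald's question for projection and linear wavelet estimators when $p\ne2$: no choice of basis makes them minimax in growing dimension. When $p=2$, projection onto the frequencies $|\xi|\le\sqrt d/(Bh_n)$ is minimax. Its bias is bounded by Lemma 13 and Plancherel's theorem, and its integrated variance by the volume of that ball divided by $n$.

Histograms and positive kernels lose at least the larger factor $d^{\beta/2}$. For $\beta=2$ this is sharp, by (6), because the Gaussian kernel $\Gamma_{h^2}$ has bias at most $h^2\|\Delta f\|_p\le Cdh^2$. With $\beta=2$ and $p=4$, the three optimal risks, each capped at order 1, are as follows.

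| Estimators | Order of the best risk |
|---|---|
| nonnegative linear | $d\,n^{-2/(4+d)}$ |
| linear | $d^{1/3}\,n^{-2/(4+d)}$ |
| unrestricted | $n^{-2/(4+d)}$ |

Several questions remain. The estimator of Section 5 is not practical, and it would be useful to know which familiar nonlinear methods avoid the loss. Theorem 5 concerns the choice of one global kernel. It does not cover wavelet thresholding, or bandwidths chosen from the data separately at each point. Our lower bounds for linear and selected estimators use the fact that $\mathcal N$ places no restriction on the support, so densities on a fixed cube would need a separate argument. We have also not treated $\beta<\nu$ or tracked the dependence of the constants on $p$.

## References

Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer.

Bakry, D. (1989). Sur l'interpolation complexe des semigroupes de diffusion. *Séminaire de Probabilités XXIII*.

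Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* 180.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Carbonaro, A. and Dragičević, O. (2017). Functional calculus for generators of symmetric contraction semigroups. *Duke Math. J.* 166. arXiv:1308.1338.

Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* 24.

Epperson, J. (1989). The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.* 87.

Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

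Hasminskii, R. and Ibragimov, I. (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory. *Ann. Statist.* 18.

Krieg, D. (2019). Uniform recovery of high-dimensional $C^r$-functions. *J. Complexity* 50.

Kühn, T., Mayer, S. and Ullrich, T. (2016). Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. *SIAM J. Numer. Anal.* 54.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liskevich, V. and Perelmuter, M. (1995). Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* 123.

Matoušek, J. (1997). On embedding expanders into $\ell_p$ spaces. *Israel J. Math.* 102.

McDonald, D. J. (2017). Minimax density estimation for growing dimension. *AISTATS*. arXiv:1702.08895.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Weissler, F. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32.

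Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
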